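# On Characterizing Loss Functions That Are Robust to Measurement Error: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoga and Dimitriadis (2021) state that four properties of a strictly consistent loss function are equivalent: Bregman form, exact robustness to measurement error, ordering robustness, and consistency for the mean. We give a short, self-contained proof of a corrected version. A correction is unavoidable, since the statement as printed is false. Every implication that is true under the original hypotheses is proved under those hypotheses, including the equivalence of exact and ordering robustness. The others are refuted by examples and then proved under two additional conditions, each of which holds whenever all four properties do. The proof uses mixtures of distributions, one telescoping sum and linear algebra. It takes no derivatives and invokes no characterization of consistent loss functions.

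**Keywords:** Bregman Loss, Elicitability, Forecasting, Measurement Error

**JEL classification:** C12, C52, C53

## 1 Motivation

Forecasts of output growth or volatility are scored against proxies, because the quantities themselves are never observed exactly. For predictive ability tests such as that of Giacomini and White (2006), it therefore matters which loss functions are unaffected by the substitution of a conditionally unbiased proxy. Patton (2011) and Laurent et al. (2013) determine the smooth losses that preserve the ranking of variance forecasts. Hoga and Dimitriadis (2021), henceforth HD, drop smoothness and leave the target functional unspecified. They distinguish losses that preserve the sign of expected loss differences (*ordering robustness*) from losses that preserve their value (*exact robustness*). Their Theorem 1 asserts that both classes equal the Bregman class, and that a loss belongs to them precisely when it elicits the mean.

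The proof in HD is a cycle of implications. It passes from ordering robustness to the mean by a theorem of Holzmann and Eulert (2014). It then passes from the mean to the Bregman form by Theorem 11 of Frongillo and Kash (2015), which carries most of the difficulty. That theorem unifies results of Savage (1971), Osband and Reichelstein (1985), Banerjee et al. (2005) and Abernethy and Frongillo (2012). Even the equivalence of the two robustness notions is obtained only by traversing the whole cycle. We know of no other proof at this level of generality.

Our first contribution is a proof that needs neither result. It rests on three observations.

1. Any two forecasts can be brought to a tie by mixing in a suitable distribution. Hence a loss that preserves ties preserves all expected loss differences.
2. If a loss elicits the mean, its consistency inequalities along a segment of mixtures telescope, and their sum yields exact robustness.
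3. Exact robustness says that loss differences factor linearly through the mean. Written out, this is the Bregman form.

Our second contribution is to settle what is true. Apart from a sign and the treatment of null sets, the statement in HD fails for two reasons. Robust losses can elicit functions of the mean other than the mean itself, and losses that elicit the mean can fail to be robust at boundary forecasts. We therefore cannot prove the statement verbatim. Four of its twelve implications hold under the original hypotheses, and we prove them there. We refute the other eight and restore them under two conditions that are met in the usual applications. All references to HD are to the arXiv version of June 2021, which we have not compared with the journal version.

The devices we use have precedents. Mixing to indifference is the classical argument for the uniqueness of expected utility (Herstein and Milnor, 1953); see van Rooyen et al. (2015) for a related order-preservation result under label noise. Summing optimality constraints along a subdivided segment is familiar from implementability and revenue equivalence in mechanism design (Rochet, 1987; Heydenreich et al., 2009), whose connection with scoring rules is developed by Frongillo and Kash (2012). A kernel argument like ours appears in the proof of Osband's principle (Osband, 1985; Fissler and Ziegel, 2016). Reading consistency as a subgradient inequality goes back to McCarthy (1956) and Savage (1971).

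Section 2 states the theorem and gives the counterexamples, and Section 3 concludes. Appendix A describes all robust losses without the additional conditions. Appendix B contains the proofs.

## 2 Main Results

### 2.1 Characterizing Robust Loss Functions

Let $\mathcal P$ be a class of distributions on a Borel set $\mathsf O\subset\mathbb R^k$, each with a finite mean $m(F)$, and put $\mathsf M=m(\mathcal P)$. Forecasts take values in $\mathsf A\subset\mathbb R^k$. A loss function is a measurable map $L:\mathsf O\times\mathsf A\to\mathbb R$ such that each $L(\cdot,x)$ is integrable under each $F\in\mathcal P$. Write $d(y,x,z)=L(y,x)-L(y,z)$ and

$$\bar L(F,x)=\int L(y,x)\,\mathrm dF(y),\qquad D(F,x,z)=\bar L(F,x)-\bar L(F,z).$$

The quantities $m$, $\bar L$ and $D$ are linear in $F$, and we also apply them to linear combinations of members of $\mathcal P$. The loss is *strictly $\mathcal P$-consistent* for $T:\mathcal P\to\mathsf A$ if $T(F)$ is the unique minimizer of $\bar L(F,\cdot)$ for every $F\in\mathcal P$.

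Given an information set $\mathcal F_{t-1}$, consider a target $Y_t$ and a proxy $\widehat Y_t$ whose conditional distributions $F_t$ and $\widehat F_t$ take values in $\mathcal P$. The proxy is *conditionally unbiased* if $\mathrm E_{t-1}[\widehat Y_t]=\mathrm E_{t-1}[Y_t]$ a.s. Conditional expectations are integrals against the conditional distributions. Thus, for $\mathcal F_{t-1}$-measurable forecasts $x_{1t}$ and $x_{2t}$,

$$\mathrm E_{t-1}[Y_t]=m(F_t),\qquad \mathrm E_{t-1}[d(Y_t,x_{1t},x_{2t})]=D(F_t,x_{1t},x_{2t})\quad\text{a.s.},\tag{1}$$

and likewise for $\widehat Y_t$. The next two definitions are due to HD.

**Definition 1.** $L$ is *exactly robust* with respect to $\mathcal P$ if, for all such targets, conditionally unbiased proxies and forecasts,

$$\mathrm E_{t-1}[d(Y_t,x_{1t},x_{2t})]=\mathrm E_{t-1}[d(\widehat Y_t,x_{1t},x_{2t})]\quad\text{a.s.}$$

**Definition 2.** $L$ is *ordering robust* with respect to $\mathcal P$ if, in the same circumstances,

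$$\mathrm E_{t-1}[d(Y_t,x_{1t},x_{2t})]\lesseqgtr0\ \text{ a.s.}\iff \mathrm E_{t-1}[d(\widehat Y_t,x_{1t},x_{2t})]\lesseqgtr0\ \text{ a.s.}$$

The targets and proxies are understood to include variables that are independent of $\mathcal F_{t-1}$ and have any prescribed laws in $\mathcal P$. Without this convention the definitions could be vacuous.

For functions of $y$, write $f\simeq h$ if $\int f\,\mathrm dF=\int h\,\mathrm dF$ for all $F\in\mathcal P$. When $\mathcal P$ contains all point masses on $\mathsf O$, this is pointwise equality. A *subgradient* of $\phi$ at $x$ is a vector $s\in\mathbb R^k$ with $\phi(z)\ge\phi(x)+\langle s,z-x\rangle$ for all $z$ in the domain of $\phi$. Finally, $\operatorname{ri}$ denotes the interior of a convex set relative to its affine hull.

Parts of the theorem use the following conditions.

**A1:** For each $\mu\in\mathsf M$ there is at least one $G\in\mathcal P$ with $m(G)=T(G)=\mu$.

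**A2:** If $F,G\in\mathcal P$ have equal means, then $\bar L(F,\cdot)-\bar L(G,\cdot)$ is continuous at each point of $\mathsf A\setminus\operatorname{ri}\mathsf A$.

**Theorem 1.** *Let $\mathcal P$ and $\mathsf A$ be convex, let $T:\mathcal P\to\mathsf A$ be surjective, and let $L$ be strictly $\mathcal P$-consistent for $T$. Consider the following statements.*

*(a) There are a strictly convex $\phi:\mathsf A\to\mathbb R$ with subgradients $\mathrm d\phi(x)$, and a function $a$ integrable under all $F\in\mathcal P$, such that for every $x\in\mathsf A$,*

$$L(y,x)\simeq a(y)-\phi(x)-\langle \mathrm d\phi(x),y-x\rangle.\tag{2}$$

*(b) $L$ is exactly robust.*

*(c) $L$ is ordering robust.*

*(d) $T(F_t)=\mathrm E_{t-1}[Y_t]$ a.s. for every target $Y_t$.*

*Then:*

*(i) (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c).*

*(ii) Under A1, statements (a), (b) and (c) are equivalent and imply (d).*

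*(iii) Under A2, statement (d) implies (a), (b) and (c).*

*In particular, all four statements are equivalent under A1 and A2. Conversely, (d) implies A1, and (b) implies A2.*

**Remark 1.** Condition A1 fixes the scale on which forecasts are reported and does not presuppose that $T$ is the mean. If $\mathcal P$ contains the point masses $\delta_\mu$, $\mu\in\mathsf M$, it holds for every functional with $T(\delta_\mu)=\mu$, such as a quantile or an expectile. For the median it also holds if $\mathcal P$ contains a normal law with each mean in $\mathsf M$.

Condition A2 is void when $\mathsf A$ is relatively open, as for $\mathbb R^k$, $(0,\infty)$ or the positive definite matrices. Otherwise it suffices that expected losses be continuous at the boundary. Nothing is assumed in the interior.

**Remark 2.** HD print the right-hand side of (2) as $\phi(x)+\langle\mathrm d\phi(x),y-x\rangle+a(y)$ with $\phi$ convex. With that sign the mean maximizes the expected loss: the choice $\phi(x)=x^2$, $a(y)=-y^2$ gives $-(y-x)^2$. We treat this as a misprint, as we do their requirement that subgradients lie in $\mathsf A$.

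### 2.2 Why the Corrections Are Needed

In each example $k=1$ and the hypotheses of HD, which are those in the first sentence of Theorem 1, are satisfied.

**Example 1 (A1 cannot be dropped).** Let $\mathcal P$ consist of all laws on $\mathbb R$ with finite variance, and let $\mathsf A=\mathbb R$. The loss $L(y,x)=(2y-x)^2$ is strictly consistent for $T=2m$. Its loss differences are affine in $y$, so (b), (c) and A2 hold. Clearly (d) fails. So does (a), with either sign: it would make $m(F)$ an extremum of the parabola $\bar L(F,\cdot)$, whose vertex is at $2m(F)$.

With the same $\mathcal P$, take instead $\mathsf A=[0,1]$ and $L(y,x)=(y-x)^2$. Now $T(F)$ is the point of $[0,1]$ nearest to $m(F)$. Here (a)–(c) and A2 hold, and (d) still fails.

The first loss is an instance of the revelation principle (Osband, 1985; Gneiting, 2011). It locates the gap in the original proof of (c) $\Rightarrow$ (d). That proof shows that distributions with equal means have equal values of $T$, which makes $T$ a function of the mean but does not identify the function.

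**Example 2 (A2 cannot be dropped).** Let $\mathcal P$ consist of all laws on $\mathsf O=\mathsf A=[0,1]$, and let

$$L(y,x)=(y-x)^2+y^2\,\mathbf 1\{x=0\}.$$

The added term is non-negative and affects only the forecast $0$. Its expectation vanishes under $\delta_0$, the only law with mean $0$. Hence $L$ is strictly consistent for the mean, and (d) and A1 hold. However, $d(y,0,1)=y^2+2y-1$. Its expectation is $-1/25$ under $\delta_{2/5}$ and $+1/5$ under the Bernoulli law with mean $2/5$. An unbiased proxy thus reverses the ranking. So (c) fails, and with it (a) and (b).

**Example 3 (pointwise equality cannot be required in (2)).** Let $\mathcal P$ consist of the finite mixtures of non-degenerate normal laws, let $\mathsf O=\mathsf A=\mathbb R$, and put $L(y,x)=(y-x)^2+\mathbf 1\{y=x\}$. Expected losses are those of the squared error, so (b)–(d), A1 and A2 hold. A pointwise version of (2) would make $d(\cdot,0,1)$ affine, but this function is discontinuous.

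Examples 1 and 2 refute every implication among (a)–(d) that is not contained in part (i). Part (i) is therefore the best possible under the original hypotheses.

## 3 Conclusion

Exact and ordering robustness coincide because expected loss differences are linear in the distribution and any two forecasts can be made to tie. The links to the mean and to the Bregman class follow from the same linearity, once the reporting scale is fixed and boundary forecasts are controlled. The practical message of HD is unchanged. Bregman losses are robust, and no strictly consistent loss is robust for a functional, such as the median, that separates two distributions in $\mathcal P$ with the same mean.

## Appendix A: Robust Evaluation of Other Functionals

Without A1 and A2, the robust losses still have a Bregman form after the forecasts are relabeled.

**Proposition 1.** *Assume only the first sentence of Theorem 1. Then $L$ is exactly robust, or equivalently ordering robust, if and only if*

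$$L(y,x)\simeq a(y)-\phi(\psi(x))-\langle s(x),y-\psi(x)\rangle\qquad\text{for all }x\in\mathsf A,\tag{A.1}$$

*for some $a$ integrable under all $F\in\mathcal P$, some $\psi:\mathsf A\to\mathsf M$, and some convex $\phi:\mathsf M\to\mathbb R$ with subgradient $s(x)$ at $\psi(x)$. In that case $T=g\circ m$ for some $g:\mathsf M\to\mathsf A$. Conversely, if $T=g\circ m$ and $\mathsf M$ is relatively open, then $L$ is exactly robust.*

## Appendix B: Proofs

Throughout, the first sentence of Theorem 1 is in force. Besides linear algebra, we use one textbook fact: a convex subset of $\mathbb R^k$ is contained in the closure of its relative interior (Rockafellar, 1970, Theorem 6.3).

**Lemma 1.** *Suppose that $T=g\circ m$ for some $g:\mathsf M\to\mathsf A$. If $F,G\in\mathcal P$ have the same mean and $u,v\in\operatorname{ri}\mathsf M$, then $D(F,g(u),g(v))=D(G,g(u),g(v))$.*

**Proof:** Let $\mu$ be the common mean. The points $(u-\varepsilon\mu)/(1-\varepsilon)$ and $(v-\varepsilon\mu)/(1-\varepsilon)$ lie in the affine hull of $\mathsf M$ and tend to $u$ and $v$ as $\varepsilon\to0$. So we can fix $\varepsilon\in(0,1)$ such that they are the means of some $H,K\in\mathcal P$. For $n\in\mathbb N$ and $i=0,\dots,n$, put $H_i=(1-\tfrac in)H+\tfrac inK$ and

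$$P_i=\varepsilon F+(1-\varepsilon)H_i,\qquad Q_i=\varepsilon G+(1-\varepsilon)H_i.$$

Both laws belong to $\mathcal P$ and have mean $(1-\frac in)u+\frac inv$. They therefore share an optimal forecast $x_i$, with $x_0=g(u)$ and $x_n=g(v)$. By consistency,

$$D(P_{i-1},x_{i-1},x_i)\le0\le D(Q_i,x_{i-1},x_i),\qquad i=1,\dots,n.$$

Hence $D(R,x_{i-1},x_i)\ge0$, where

$$R=Q_i-P_{i-1}=\varepsilon(G-F)+\frac{1-\varepsilon}{n}(K-H).$$

Since $R$ does not depend on $i$, the sum over $i$ telescopes to

$$0\le D(R,x_0,x_n)=\varepsilon\,D(G-F,g(u),g(v))+\frac{1-\varepsilon}{n}\,D(K-H,g(u),g(v)).$$

Letting $n\to\infty$ gives $D(G,g(u),g(v))\ge D(F,g(u),g(v))$. Exchanging $F$ and $G$ gives equality. ∎

**Proof of Theorem 1:** Statement (d) is equivalent to $T=m$, and (b) is equivalent to

$$D(F,x,z)=D(G,x,z)\quad\text{for all }x,z\in\mathsf A\text{ and all }F,G\in\mathcal P\text{ with }m(F)=m(G).\tag{B.1}$$

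For one direction of these equivalences, take constant forecasts and variables independent of $\mathcal F_{t-1}$. For the other, apply (1). Note that (B.1) says that $\bar L(F,\cdot)-\bar L(G,\cdot)$ is constant whenever $m(F)=m(G)$. It is now immediate that (d) implies A1 and that (b) implies A2.

*Step 1: (a) $\Rightarrow$ (b) $\Rightarrow$ (c).* Under (2), the term $a$ cancels from $D(F,x,z)$, and what remains depends on $F$ only through $m(F)$. This is (B.1). The second implication holds by definition.

*Step 2: (c) $\Rightarrow$ (b).* Let $m(F)=m(G)$ and $x\ne z$, and abbreviate $D(\cdot)=D(\cdot,x,z)$. After exchanging $x$ and $z$ if necessary, $D(F)\ge0$. By surjectivity there is an $H\in\mathcal P$ with $T(H)=x$, and $D(H)<0$ by strict consistency. So for some $\lambda\in(0,1]$,

$$\lambda D(F)+(1-\lambda)D(H)=0.$$

The laws $\lambda F+(1-\lambda)H$ and $\lambda G+(1-\lambda)H$ belong to $\mathcal P$ and have the same mean. Apply (c) to a target and a proxy that have these laws and are independent of $\mathcal F_{t-1}$. The tie is preserved, so $\lambda D(G)+(1-\lambda)D(H)=0$. Hence $D(F)=D(G)$.

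*Step 3: (b) and A1 $\Rightarrow$ (d).* If $m(F)=m(G)$, then $\bar L(F,\cdot)$ and $\bar L(G,\cdot)$ differ by a constant, so $T(F)=T(G)$. Choosing $G$ as in A1 with $\mu=m(F)$ gives $T(F)=m(F)$.

*Step 4: (d) and A2 $\Rightarrow$ (b).* Here $\mathsf M=\mathsf A$ by surjectivity. Let $m(F)=m(G)$. By Lemma 1 with $g$ the identity, $\bar L(F,\cdot)-\bar L(G,\cdot)$ is constant on $\operatorname{ri}\mathsf A$. This set is dense in $\mathsf A$, so by A2 the function is constant on $\mathsf A$.

*Step 5: (b) and (d) $\Rightarrow$ (a).* Fix $x^\circ\in\mathsf A$ and put $a=L(\cdot,x^\circ)$. Because $\mathcal P$ is convex, $V=\{c(F-G):c\ge0,\ F,G\in\mathcal P\}$ is a vector space. For each $x\in\mathsf A$, the linear functional $D(\cdot,x^\circ,x)$ vanishes on the kernel of $m:V\to\mathbb R^k$ by (B.1), so it factors through $m$. That is, there is an $s(x)\in\mathbb R^k$ with

$$D(F-G,x^\circ,x)=\langle s(x),m(F)-m(G)\rangle\qquad\text{for all }F,G\in\mathcal P.\tag{B.2}$$

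Choose $F_x\in\mathcal P$ with $T(F_x)=x$, and define $\phi(x)=D(F_x,x^\circ,x)$. By (d) we have $m(F_x)=x$, so (B.2) with $G=F_x$ reads

$$\bar L(F,x^\circ)-\bar L(F,x)=\phi(x)+\langle s(x),m(F)-x\rangle.$$

This is (2) with $\mathrm d\phi=s$. For $z\ne x$, strict consistency at $F_z$ gives

$$\phi(z)=D(F_z,x^\circ,z)>D(F_z,x^\circ,x)=\phi(x)+\langle s(x),z-x\rangle.$$

Thus $s(x)$ is a subgradient at $x$. If $x=\lambda z_1+(1-\lambda)z_2$ with $z_1\ne z_2$ and $\lambda\in(0,1)$, averaging this inequality over $z_1$ and $z_2$ gives $\lambda\phi(z_1)+(1-\lambda)\phi(z_2)>\phi(x)$. So $\phi$ is strictly convex.

Steps 1 and 2 prove (i). Given (i), Steps 3 and 5 prove (ii), and Steps 4 and 5 prove (iii). ∎

**Proof of Proposition 1:** The form (A.1) implies (B.1) as in Step 1. Conversely, assume (B.1). The first sentence of Step 3 shows that $T=g\circ m$. Take $x^\circ$, $a$, $s$ and $F_x$ as in Step 5, noting that (B.2) did not use (d). Put

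$$\psi(x)=m(F_x),\qquad \ell_x(\mu)=D(F_x,x^\circ,x)+\langle s(x),\mu-\psi(x)\rangle.$$

By (B.2), $\bar L(F,x)=\bar L(F,x^\circ)-\ell_x(m(F))$. Consistency shows that $x\mapsto\ell_x(m(F))$ is maximal at $T(F)$. Hence $\phi=\max_x\ell_x$ is finite on $\mathsf M$, and it is convex as a maximum of affine functions. Moreover $\phi\ge\ell_x$, with equality at $\psi(x)$ because $T(F_x)=x$. So $s(x)$ is a subgradient of $\phi$ at $\psi(x)$, and (A.1) holds.

The last claim follows from Lemma 1, since then $g(\operatorname{ri}\mathsf M)=g(\mathsf M)=\mathsf A$. ∎
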